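# A Short Proof of the Limit Theorems for a Smooth Estimator of Mean Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract**

Na, Kim and Park estimate mean residual life from a complete sample by fitting a piecewise linear failure rate. We give a short proof of their limit theorems for a continuous life distribution, on any bounded interval $[0,T]$ where the reliability is positive. The estimator is strongly uniformly consistent when the mean is finite. Its normalized error converges weakly to a Gaussian process when the variance is finite, a condition that is implicit in the original statement and is shown to be necessary. The proof consists of a deterministic bound and one use of Doob's inequality. It quotes no functional central limit theorem.

## 1. Introduction

Consider a lifetime $X$ with continuous distribution function $F$, where $F(0)=0$, and with finite mean $\mu$. Write $S=1-F$ for its reliability function. Wherever $S(x)>0$, the mean residual life (MRL) at age $x$ is

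$$e(x)=E(X-x\mid X>x)=\frac{\mu-\int_0^x S(u)\,du}{S(x)}. \tag{1.1}$$

Engineers use this function to plan burn-in and maintenance, and actuaries and medical statisticians know it as life expectancy.

Yang(1978) proved uniform consistency and weak convergence, on a fixed interval, for the empirical MRL estimator. Hall and Wellner(2017), in work dating from 1979, extended her results to the half line under tail conditions, using weighted convergence of the empirical process. Csörgő and Zitikis(1996) continued this study. Gill(1983) treated mean lifetimes under censoring by stochastic calculus.

Na, Kim and Park [8] introduced a smooth MRL estimator based on a spline estimate of the failure rate. Their proof of its weak convergence has three stages. The smooth cumulative failure rate is compared with the empirical one by the method of Klotz(1982). The comparison is transferred to reliability functions by the method of Breslow and Crowley(1974). Finally, Yang's theorem and the weak convergence of the empirical process are invoked.

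Here we replace these stages by two observations, each proved in full.

1. The smooth reliability estimate is always within $2/n$ of the empirical reliability function.
2. Up to the resulting error, the weighted MRL process is a normalized sum of the independent terms $X_i-E(X_i\mid\mathcal F_x)$, where $\mathcal F_x$ is the history of the life test up to time $x$. Its increments on $[0,T]$ are therefore sums of bounded martingale increments. This gives the covariance by orthogonality, and tightness by one fourth moment.

The proofs known to us, even for the empirical estimator, either establish Yang's theorem separately or start from a functional limit theorem for empirical processes or martingales. The only central limit theorem used below is the one for i.i.d. random vectors.

Both observations have antecedents. The first sharpens the equivalence that [8] draws from Klotz(1982). We know Klotz's argument only through that account, and claim no priority for comparing the two estimates term by term. For the second, the closest work is Section 5 of Hall and Wellner(2017). They write down the same sum, remark that its increments appear asymptotically independent, and identify its limit as a time-changed Brownian motion. The martingale $E(g(X)\mid\mathcal F_x)$ is familiar from Ritov and Wellner(1988) and Efron and Johnstone(1990), and proving tightness by a maximal inequality on a grid is classical (Billingsley, 1968). What we add is the use of the exact finite-sample martingale, together with the $2/n$ bound, as a complete proof.

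Section 2 defines the estimator and states the theorems, and Section 3 proves them. Section 4 compares the smooth and empirical estimators.

## 2. The Estimator

Let $X_1,\dots,X_n$ be a random sample from $F$, with mean $\overline X$ and empirical reliability function $S_n(x)=n^{-1}\sum_i I(X_i>x)$. Since $F$ is continuous, the order statistics almost surely satisfy $0<\xi_1<\dots<\xi_n$. Put $\xi_0=0$ and $\xi_{n+1}=\infty$.

For $1\le j\le n$, let $B_j$ be the function on $[0,\xi_n]$ that equals $1$ at $\xi_j$, equals $0$ at the other knots $\xi_0,\dots,\xi_n$, and is linear between consecutive knots. Maximum likelihood over piecewise linear failure rates with these knots leads in [8] to the estimates

$$\hat\Lambda(x)=\sum_{j=1}^n\frac{\int_0^x B_j(u)\,du}{\sum_{i=1}^n\int_0^{\xi_i}B_j(u)\,du},\qquad \hat S(x)=\exp\{-\hat\Lambda(x)\}, \tag{2.1}$$

and to the MRL estimator

$$\hat e(x)=\frac{\overline X-\int_0^x\hat S(u)\,du}{\hat S(x)}. \tag{2.2}$$

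We set $B_j=0$ beyond $\xi_n$, so that $\hat e$ is defined and continuous on $[0,\infty)$. This convention does not affect the theorems, because $S(T)>0$ implies that almost surely $\xi_n>T$ for all large $n$.

We use the following assumptions, of which the first three are those of [8].

A1. $F$ is continuous.

A2. $T_F=\sup\{x:S(x)>0\}$ may be finite or infinite.

A3. $\mu<\infty$.

A4. $E(X^2)<\infty$.

**THEOREM 2.1** Assume A1–A3 and let $0<T<T_F$. Then $\sup_{0\le x\le T}|\hat e(x)-e(x)|\to0$ almost surely.

**THEOREM 2.2** Assume A1–A3 and let $0<T<\infty$ satisfy $S(T)>0$. If A4 holds, then $\sqrt n(\hat e-e)$ converges weakly in $C[0,T]$, with the supremum norm, to a mean zero Gaussian process with covariance

$$\Gamma(x,y)=\frac{v(y)}{S(x)S(y)}\quad(x\le y),\qquad\text{where } v(y)=S(y)\operatorname{Var}(X\mid X>y). \tag{2.3}$$

If A4 fails, then $\sqrt n(\hat e-e)$ has no Gaussian limit.

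Theorem 2.2 is the main theorem of [8], with two corrections to its printed form. First, A4 is not listed there. The covariance given there is finite only under A4, and the last assertion above shows that A4 cannot be dropped.

Second, [8] expresses the covariance through $\theta(s,t)$ and $\sigma^2(s,t)$, the mean and variance of $XI(s<F(X)\le t)$. Put $\theta=\theta(F(y),1)$ and $\sigma^2=\sigma^2(F(y),1)$. These are the mean and variance of $XI(X>y)$, so $v(y)=\sigma^2+\theta^2-\theta^2/S(y)$, and (2.3) becomes

$$\Gamma(x,y)=\frac{S(x)S(y)\,\sigma^2(F(y),1)-F(y)S(x)\,\theta^2(F(y),1)}{(S(x)S(y))^2},\qquad x\le y.$$

This is the formula of [8], except that a time $x$ is printed there in place of the probability $F(y)$ as the first argument of $\sigma^2$ and $\theta$. The corrected form agrees with equation (2.5) of Hall and Wellner(2017).

## 3. Proof of Theorems

For a function $g$ on $[0,T]$, write $\|g\|=\sup|g|$ and $w(g,\delta)=\sup_{|x-y|<\delta}|g(x)-g(y)|$. We use the strong law, the Glivenko–Cantelli theorem, the multivariate central limit theorem, Slutsky's theorem, and the following two textbook facts.

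* *Doob's inequality* (Revuz and Yor, 1999, Theorem II.1.7). A right-continuous martingale $N$ on $[s,t]$ satisfies $P(\sup|N|>\varepsilon)\le\varepsilon^{-4}E\,N(t)^4$.
* *The convergence criterion in $C[0,T]$* (Billingsley, 1968, Theorems 8.1 and 8.2). Continuous processes $V_n$ converge weakly if their finite-dimensional distributions converge and, for every $\varepsilon>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}P\{w(V_n,\delta)>\varepsilon\}=0. \tag{3.1}$$

**LEMMA 3.1** For every sample of distinct positive values and every $x\ge0$, we have $|\hat S(x)-S_n(x)|\le 2/n$.

**PROOF** The function $B_j$ is nonnegative and vanishes outside $[\xi_{j-1},\xi_{j+1}]$, so the $j$th denominator in (2.1) lies between $(n-j)\int B_j$ and $(n-j+1)\int B_j$. Hence the $j$th term of $\hat\Lambda(x)$ is zero for $x\le\xi_{j-1}$, is at least $1/(n-j+1)$ for $x\ge\xi_{j+1}$, and is always at most $1/(n-j)$ if $j<n$.

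Let $\xi_k\le x<\xi_{k+1}$, and put $r=n-k=nS_n(x)$. The terms with $j\le k-1$ give the first bound below. Only terms with $j\le k+1$ can be nonzero, which gives the second when $r\ge3$:

$$\hat\Lambda(x)\ge\sum_{i=r+2}^{n}\frac1i\ge\ln\frac n{r+2},\qquad\qquad \hat\Lambda(x)\le\sum_{i=r-1}^{n-1}\frac1i\le\ln\frac n{r-2}.$$

Thus $(r-2)/n\le\hat S(x)\le(r+2)/n$, where the left inequality is trivial for $r\le2$. □

By (1.1), the function $m(x)=x+e(x)=E(X\mid X>x)$ is continuous on $[0,T]$. Put $c=\|m\|$, and define the linear map

$$Lg(x)=\int_0^xg(u)\,du+e(x)g(x),\qquad\text{so that}\quad\|Lg\|\le c\|g\|.$$

The definitions (1.1), (2.2) and that of $S_n$ give

$$LS=\mu,\qquad \hat S\,(\hat e-e)=\overline X-L\hat S,\qquad LS_n=\frac1n\sum_{i=1}^nM_i, \tag{3.2}$$

where

$$M_i(x)=X_i\,I(X_i\le x)+m(x)\,I(X_i>x).$$

Each $M_i$ is right-continuous on $[0,T]$ and takes values in $[0,c]$.

**LEMMA 3.2** Assume A1–A4 and $S(T)>0$, and let $W_n=n^{-1/2}\sum_{i=1}^n(X_i-M_i)$ on $[0,T]$. The finite-dimensional distributions of $W_n$ converge to mean zero normal laws with covariance $v(\max(x,y))$, and $W_n$ satisfies (3.1).

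**PROOF** Let $\mathcal F_x$ be generated by the events $\{X_i\le u\}$ with $u\le x$ and $i\le n$. If item $i$ has failed by time $x$, then $X_i$ is known. Otherwise its history tells us only that $X_i>x$, and the other items are independent of it. Therefore

$$M_i(x)=E(X_i\mid\mathcal F_x).$$

In particular, $X_i-M_i(y)=(X_i-m(y))I(X_i>y)$ has mean zero and variance $v(y)$. For $x\le y$ it is orthogonal to the $\mathcal F_y$-measurable variable $M_i(y)-M_i(x)$. Hence

$$E\{(X_i-M_i(x))(X_i-M_i(y))\}=v(y),\qquad E\{M_i(y)-M_i(x)\}^2=v(x)-v(y).$$

The first identity and the central limit theorem prove the first assertion.

Now fix $0\le s<t\le T$. The variables $\eta_i=M_i(t)-M_i(s)$ are i.i.d., with mean zero, variance $d=v(s)-v(t)$, and $|\eta_i|\le c$. Since $W_n(s)-W_n(x)$ is a martingale in $x\in[s,t]$, Doob's inequality gives

$$P\Big\{\sup_{s\le x\le t}|W_n(x)-W_n(s)|>\varepsilon\Big\}\le\frac{E(\sum_i\eta_i)^4}{n^2\varepsilon^4}=\frac{3n(n-1)d^2+nE\eta_1^4}{n^2\varepsilon^4}\le\frac d{\varepsilon^4}\Big(3d+\frac{c^2}n\Big).$$

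Divide $[0,T]$ into intervals of equal length $\delta$. Two points less than $\delta$ apart lie in the same interval or in adjacent ones. So if $w(W_n,\delta)>3\varepsilon$, the event on the left occurs for at least one interval. The corresponding values of $d$ add up to at most $v(0)$, and each is at most $w(v,2\delta)$. Thus

$$P\{w(W_n,\delta)>3\varepsilon\}\le\frac{v(0)}{\varepsilon^4}\Big(3w(v,2\delta)+\frac{c^2}n\Big).$$

The function $v(x)=E\{X^2I(X>x)\}-S(x)m(x)^2$ is continuous on $[0,T]$, so (3.1) follows. □

**PROOF OF THEOREM 2.1** Lemma 3.1 and the Glivenko–Cantelli theorem give $\|\hat S-S\|\to0$ almost surely. Since $S\ge S(T)>0$ on $[0,T]$, we also have

$$\|1/\hat S-1/S\|\to0\quad\text{almost surely}. \tag{3.3}$$

By (3.2) and the strong law, $\|\hat S(\hat e-e)\|\le|\overline X-\mu|+c\|\hat S-S\|\to0$ almost surely. Together with (3.3), this proves the theorem. □

**PROOF OF THEOREM 2.2** Assume A4, and put $V_n=\sqrt n\,\hat S(\hat e-e)$. By (3.2) and Lemma 3.1,

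$$\|V_n-W_n\|=\sqrt n\,\|L(\hat S-S_n)\|\le 2c/\sqrt n.$$

The continuous processes $V_n$ therefore inherit both conclusions of Lemma 3.2. They converge weakly in $C[0,T]$ to a mean zero Gaussian process $W$ with covariance $v(\max(x,y))$. By (3.3) and Slutsky's theorem, $\sqrt n(\hat e-e)=V_n/\hat S$ converges weakly to $W/S$, whose covariance is (2.3).

It remains to show that A4 is necessary, for which we use the classical converse to the central limit theorem. Suppose that $\sqrt n(\hat e(0)-e(0))=\sqrt n(\overline X-\mu)$ has a normal limit with variance $\tau^2\ge0$. Put $a_n=E\cos\{(X_1-X_2)/\sqrt n\}$. Then $a_n^n$ is the squared modulus at $1$ of the characteristic function of $\sqrt n(\overline X-\mu)$, so $n(1-a_n)\le-n\ln a_n\to\tau^2$. Fatou's lemma gives $E(X_1-X_2)^2\le2\tau^2$, and A4 follows by independence. □

## 4. Comparison with the Empirical Estimator

The simulations in [8] compare $\hat e$ with Yang's estimator $e_n$ and find very similar mean squared errors. Lemma 3.1 gives a finite-sample counterpart. For $x<\xi_n$, the estimator $e_n$ is determined by $\overline X=\int_0^xS_n(u)\,du+e_n(x)S_n(x)$. Substituting this in (2.2) gives

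$$\hat S(x)\{\hat e(x)-e_n(x)\}=\int_0^x(S_n-\hat S)(u)\,du+e_n(x)(S_n-\hat S)(x).$$

Hence, whenever $r\ge3$ observations exceed $x$,

$$|\hat e(x)-e_n(x)|\le\frac{2\{x+e_n(x)\}}{r-2}.$$

On $[0,T]$ we have $x+e_n(x)\le\overline X/S_n(T)$ and $r\ge nS_n(T)$. Under A1–A3 and $S(T)>0$, it follows that $\|\hat e-e_n\|=O(1/n)$ almost surely. Thus, under A4, the proof above also yields Yang's limit theorem.

The published simulations also offer a check on (2.3). For the unit exponential distribution, $\Gamma(x,x)=1/S(x)$. With $n=100$, this predicts variances $.0111$, $.0200$ and $.1000$ at $F(x)=.1$, $.5$ and $.9$. Table 4.1 of [8] reports $.0115$, $.0199$ and $.0906$.
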